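# Optimal Scaling of Quantum Property Learning with Noisy, Ancilla-Free Lattice Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shallow random circuits allow global properties of a quantum state to be predicted from few measurements, but every layer adds noise, and undoing that noise costs samples. We determine the best achievable balance, up to constant factors in the exponent. We consider $n$ qubits on a lattice of fixed dimension $D$, measured one copy at a time by nearest-neighbor circuits without ancillas and without feedforward within a shot. Each layer is followed by depolarizing noise of a small known rate $\lambda$ on every unmeasured qubit. For large $n$, estimating the fidelity with a worst-case pure target then takes $\exp[\Theta(\lambda n\log^{1/D}(1/\lambda))]$ copies. The upper bound comes from an exactly unbiased robust shallow shadow protocol. Its depth is $O(\log^{1/D}(1/\lambda))$, independent of $n$, and it works for every state and every observable of bounded Frobenius norm. The lower bound holds for arbitrary gates, depth and postprocessing, even when circuits are adapted between copies and the target is known in advance. If each shot measures all qubits at the same time, we also show that predicting an arbitrary Pauli observable, named after the measurements, takes $[2+\Theta(\lambda\log^{1/D}(1/\lambda))]^n$ copies.

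## I. Introduction

Classical shadow tomography predicts many properties of an unknown state from one set of randomized measurements [1]. Its cost depends on the circuit applied before readout. Single-qubit rotations suffice for local observables, whereas global observables such as fidelity call for entangling gates. Shallow shadows were introduced to supply these gates at low depth [2–4].

The role of depth in ideal circuits is now well understood. Logarithmic depth on a line reproduces the guarantees of global Clifford measurements [5], even with an exactly unbiased estimator [6]. Optimal depths on higher-dimensional lattices can be reached without ancillas [7]. These depths are necessary for efficient fidelity estimation, even when the target is known [8].

Real circuits are noisy. Hu et al. [9] showed on a superconducting processor that shallow shadows can keep their advantage after the noise has been learned and removed in postprocessing. They also bounded the variance of Pauli estimates for brickwork circuits, and found that noise lowers the depth at which this bound is smallest. Related analyses appear in Refs. [10, 11]. Ref. [9] suggests that shallow shadows remain information-theoretically optimal under noise. An analysis of one ensemble cannot establish this, because a deeper circuit, an adaptive strategy, or a circuit designed for the observable might do much better.

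Existing lower bounds leave this question open. Local noise is known to force an exponential cost on several learning tasks [12, 13], and Ref. [14] proves an exponential gap between noisy brickwork shadows and fault-tolerant ones. To our knowledge, matching upper and lower bounds on the exponent over all noisy lattice circuits were not known.

In this work we obtain such bounds for single-copy circuits with a small rate $\lambda$ of depolarizing noise per layer, no ancillas and no feedforward. They are governed by the scale

$$d_\lambda=[\log(1/\lambda)]^{1/D},$$

which is the depth at which a light cone contains about $\log(1/\lambda)$ qubits. First, we construct an unbiased protocol of depth $O(d_\lambda)$ with variance $e^{O(\lambda nd_\lambda)}\|O\|_F^2$ for every observable $O$ and every state. Second, we find two orthogonal states that no circuit in the model can distinguish with fewer than $e^{\Omega(\lambda nd_\lambda)}$ copies when $n$ is large. Third, for circuits with simultaneous readout, we show that the optimal cost of Pauli prediction is $[2+\Theta(\lambda d_\lambda)]^n$. A suitable shallow shadow protocol is therefore optimal under noise, up to a constant factor in the exponent.

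Several ingredients come from earlier work. Random diagonal circuits and off-diagonal estimators appear in Refs. [15, 16], overlapping blocks in Ref. [5], and hashing by a code followed by small random functions in Ref. [17]. We mitigate noise by probabilistic error cancellation [18], which was combined with shadows in Ref. [19]. Entropy growth in noisy circuits is a standard tool [20]. States hidden from nonadaptive single-qubit measurements and from low-depth measurements were constructed in Refs. [21] and [8], and the shallow half of our lower bound is a result of that type. The main new steps are a variance bound that survives faults inside the random circuit, and a single pair of states that is hard for noisy circuits of every depth.

## II. Preliminaries

We place $n=L^D$ qubits on a cubic grid. The symbols $c$, $C$ and $\lambda_0$ denote positive constants that depend only on $D$. The values of $c$ and $C$ may change from line to line. Throughout, we assume $0<\lambda\le\lambda_0$ and $L\ge Cd_\lambda$. We write $\|O\|_F^2=\operatorname{Tr}(O^\dagger O)$.

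A *noisy circuit* is a finite sequence of layers.

- Each qubit $j$ has a measurement time $t_j\ge1$. It is *live* in layers $1,\dots,t_j$. It is then measured in the computational basis and not used again.
- A layer applies arbitrary one-qubit and nearest-neighbor two-qubit unitaries to disjoint sets of live qubits.
- After each layer, every live qubit undergoes the depolarizing channel that multiplies $X$, $Y$ and $Z$ by $e^{-\lambda}$.

There are no ancillas, and the gates and measurement times do not depend on outcomes of the same shot. The noise is that used in the variance analysis of Ref. [9]. We have added the option of measuring a qubit early to protect it from further noise.

We may defer all measurements to the end by leaving measured qubits untouched. A noisy circuit then defines a measurement $\{M_z\}_{z\in\{0,1\}^n}$. Every step is a unital channel, so each $M_z$ is a density matrix. The noise is a mixture of Pauli faults, which can be absorbed into the gates. Hence $\{M_z\}$ is a mixture of noiseless circuit measurements with the same layout and measurement times.

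A *protocol* applies one noisy circuit to each copy of the unknown state $\rho$. The choice of circuit may be random and may depend on all earlier shots. Classical postprocessing is unrestricted.

## III. Optimal robust shallow shadows

### A. An unbiased protocol

Fix an integer $\ell\ge14$. Cut the grid into $N$ boxes with sides in $[\ell,2\ell)$, called *cells*. Order the cells along a snake path, so that any two consecutive cells together form a box. Each cell has Hilbert space dimension at least $q=2^{\ell^D}$.

Our building block is a *random phase gate* on a box. This is a diagonal unitary whose first four moments are exactly those of independent uniform phases. Appendix A constructs it in depth $O(\ell)$ from fixed CNOT gates and $Z$ rotations by independent uniform angles.

> **Algorithm 1: Robust shallow shadows with random cuts**
>
> **Measurement**
>
> 1. On each cell, apply a random phase gate and then a Hadamard gate on every qubit. Call the resulting unitary $V=\bigotimes_iV_i$.
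> 2. Put each cell into a set $S$ independently with probability $\eta=q^{-1/4}$. A *bond* is a pair of consecutive cells that are both outside $S$.
> 3. Apply independent random phase gates to every cell outside $S$ and to every bond. Write their product as $|x\rangle\mapsto\varphi(x)|x\rangle$. Then apply Hadamard gates to all qubits outside $S$.
> 4. Measure all qubits. Record the angles $\theta$ and the outcome $z=(s,h)$, where $s$ is the part in $S$.
>
> **Prediction**
>
> 1. Set $\tilde O=VOV^\dagger$ and $u(x)=(-1)^{h\cdot x}\varphi(x)$. Write $x\nsim y$ if $x_i\ne y_i$ on every cell $i\notin S$. Define
> $$Y_S(\theta,z)=\sum_{x\nsim y}u(x)\,\tilde O_{sx,sy}\,\overline{u(y)}.$$
> 2. Expand the inverse of the noise as a signed mixture $\mu$ of Pauli fault patterns, with total weight $\gamma$. Draw a pattern $E$ with probability $|\mu(E)|/\gamma$. Propagating $E$ through the circuit multiplies the angles by signs $\epsilon_E$ and flips output bits $f_E$. Return
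> $$X_O=\gamma\,\operatorname{sgn}\mu(E)\;Y_S(\epsilon_E\theta,\,z+f_E)\big/\Pr(S).$$

The random set $S$ removes the need to invert a measurement channel. Each matrix element of $\tilde O$ is estimated by the shots in which $S$ is exactly the set of cells where its row and column agree.

**Theorem 1 (Robust shallow shadows at constant noise).** *Suppose that $\lambda$ is known, and take $\ell=\max\{14,\lceil(4\log_2(1/\lambda))^{1/D}\rceil\}$. Then Algorithm 1 has depth at most $Cd_\lambda$. For every state $\rho$ and Hermitian $O$,*

$$\mathbb E X_O=\operatorname{Tr}(\rho O),\qquad \mathbb E X_O^2\le5\,e^{C\lambda nd_\lambda}\,\|O\|_F^2 .$$

The proof is in Appendix B. By the median-of-means method [1], $M$ observables of Frobenius norm at most one can be predicted to accuracy $\varepsilon$, with failure probability $\delta$, from $O(e^{C\lambda nd_\lambda}\varepsilon^{-2}\log(2M/\delta))$ copies.

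The postprocessing is also explicit. The function $u$ couples only consecutive cells, and each cell has dimension $\lambda^{-O(1)}$. If $O$ is a matrix product operator of bond dimension $\chi$ along the chain of cells, then $X_O$ is a one-dimensional contraction that takes time $n\operatorname{poly}(\chi,1/\lambda)$.

### B. A lower bound for all circuits

For two states $\psi_\pm$ and a noisy circuit $\mathcal C$, let $\mathrm{TV}(\mathcal C)$ be the total variation distance between their outcome distributions.

**Theorem 2 (Optimal sample complexity and circuit depth).** *There are orthogonal pure states $\psi_+$ and $\psi_-$, depending on $n$, $D$ and $\lambda$, such that every noisy circuit satisfies*

$$\mathrm{TV}(\mathcal C)\le C(n/\lambda)^2\,e^{-c\lambda nd_\lambda}.\tag{1}$$

*If the circuit measures all qubits after exactly $t$ layers, then also*

$$\mathrm{TV}(\mathcal C)\le C(n/\lambda)^2\times\begin{cases}e^{-n\sqrt\lambda}&\text{if }t\le cd_\lambda,\\ e^{-\lambda n\min\{t,\lfloor1/\lambda\rfloor\}/20}&\text{for every }t.\end{cases}\tag{2}$$

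The states have the form $(|b\rangle\pm|a\rangle)/\sqrt2$. Here $b$ is a product of generic states on small cubes, and $a$ is random. A shallow circuit reveals from local statistics which of the two branches is present, and so loses the relative sign. A deep circuit has highly mixed measurement operators, and these are insensitive to the sign as well. Appendix C makes both statements uniform over all circuits.

Let $K_{\rm fid}$ be the number of copies needed to estimate $\langle\psi|\rho|\psi\rangle$ to accuracy $1/3$ with probability $2/3$, for the worst pure target $\psi$. The protocol may depend on $\psi$. With target $\psi_+$, it must distinguish $\psi_+$ from $\psi_-$. Coupling the two experiments shot by shot shows that $K$ copies give transcripts at distance at most $K\sup_{\mathcal C}\mathrm{TV}(\mathcal C)$. Theorems 1 and 2 therefore give

$$\boxed{\;c\,\lambda d_\lambda\;\le\;\liminf_{n\to\infty}\frac{\log K_{\rm fid}}n\;\le\;\limsup_{n\to\infty}\frac{\log K_{\rm fid}}n\;\le\;C\,\lambda d_\lambda\;}\tag{3}$$

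In the worst case, advance knowledge of the target improves the exponent by at most a constant factor over a single reusable dataset.

Equation (2) also fixes the optimal depth. As $\lambda\to0$, a protocol whose circuits have a common depth $t$ can reach an exponent $O(\lambda d_\lambda)$ only if $t=\Theta(d_\lambda)$. On a line, the depth that minimizes the upper bound of Ref. [9] tends to a multiple of $\log(1/\lambda)$ for long Pauli strings. Theorem 2 shows that, for fidelity, this scale is optimal over all choices of gates.

### C. Pauli observables

Let $K_{\rm Pauli}$ be the number of copies needed to estimate $\operatorname{Tr}(\rho P)$ to accuracy $1/5$ with probability $2/3$. Here $P$ is an arbitrary $n$-qubit Pauli string, named after the measurements.

**Theorem 3 (Optimal Pauli prediction).** *For protocols in which each shot measures all qubits at the same time,*

$$\frac{c}{d_\lambda}\,2^ne^{c\lambda nd_\lambda}\;\le\;K_{\rm Pauli}\;\le\;C\,2^ne^{C\lambda nd_\lambda}.$$

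*Moreover, for $D=1$, the data of Algorithm 1 give an unbiased estimator of any Pauli string supported on $k$ consecutive qubits, with second moment at most $\lambda^{-C}2^ke^{C\lambda k\log(1/\lambda)}$.*

The proof is in Appendix D. The optimal base of the exponential is thus $2+\Theta(\lambda d_\lambda)$. For comparison, random Pauli measurements have base $3$ without noise, and the rigorous bound of Ref. [9] has base at least $3^{3/4}\approx2.28$.

### D. Other Pauli noise

The results extend to the sparse Pauli–Lindblad model [18] used in Ref. [9].

The proof of Theorem 1 only needs known Pauli–Lindblad noise whose rates sum to $O(\lambda n)$ per layer and do not depend on the rotation angles.

The lower bounds hold whenever the noise consists of the depolarizing channel above together with additional Pauli faults that are independent of it and of the input. The extra faults may be correlated in space and time. Revealing them to the protocol and absorbing them into the gates returns us to the original model.

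## IV. Outlook

For single-copy lattice circuits with per-layer depolarizing noise, no ancillas and no feedforward, we have determined the worst-case cost of fidelity estimation up to a constant factor in the exponent. A shallow protocol attains it, at a depth set by the noise rate and the lattice dimension alone.

The factor $d_\lambda$ in Eq. (3) measures what fault tolerance can save. The encoding procedure of Ref. [14] uses ancillas to reduce the circuit noise essentially to one depolarizing layer of rate $O(\lambda)$ on the input. Inverting one such layer costs only $e^{O(\lambda n)}$. Theorem 2 shows that no circuit in our model matches this exponent as $\lambda\to0$.

Our constants are large, so the results describe scaling and do not give a practical circuit for present devices. It remains open whether the twirled-CNOT brickwork of Ref. [9] attains the same scaling. We also do not treat noiseless idle qubits, all-to-all connectivity or feedforward. Feedforward would require a different lower-bound argument, since ideal adaptive single-qubit measurements can distinguish any two orthogonal pure states [22].

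---

# Supplementary Material

## Appendix A: Random phase gates

We use one circuit synthesis result: every invertible linear map on $\mathbb F_2^r$ has a nearest-neighbor CNOT circuit of depth at most $5r$ on a line of $r$ qubits [23].

**Lemma 4.** *On a box with sides in $[14,4\ell]$, there is an ancilla-free circuit of depth at most $C\ell$ with the following properties. It consists of fixed nearest-neighbor CNOT gates and rotations $e^{i\theta Z}$ with independent uniform angles. It acts as $|x\rangle\mapsto\varphi(x)|x\rangle$. For $t\le4$, the expectation*

$$\mathbb E\prod_{a=1}^t\varphi(x^a)\overline{\varphi(y^a)}$$

*equals $1$ if the multisets $\{x^a\}$ and $\{y^a\}$ coincide, and $0$ otherwise.*

*Proof.* Consider a line of length $r\ge14$. Mark $B=\lfloor r/14\rfloor\ge r/28$ disjoint windows of 14 consecutive bits. Draw $T_1,\dots,T_{29}$ independently and uniformly from $GL(r,\mathbb F_2)$.

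Fix $v\ne0$. The vectors $T_jv$ are independent and uniform among nonzero vectors. For any $k$ prescribed pairs $(j,\text{window})$, the probability that $T_jv$ vanishes on the window for all these pairs is at most $2^{-14k}$. There are $29B$ pairs in total. So vanishing occurs on at least one seventh of them with probability at most

$$2^{29B}\,2^{-58B}<2^{-r}.$$

By a union bound, we can fix the $T_j$ so that this happens for no $v\ne0$. For any seven nonzero vectors there is then a pair $(j,\text{window})$ on which all seven images are nonzero.

Now view a configuration of the box as a $D$-dimensional array. Choose such matrices for each axis, and put $T_{\mathbf j}=T_{j_1}\otimes\dots\otimes T_{j_D}$. Call a product of windows a *tile*. For any seven nonzero arrays, there are a label $\mathbf j$ and a tile on which all seven images are nonzero. To see this, select a nonzero line along the first axis in each array, and choose $j_1$ and a window by the preceding paragraph. The images remain nonzero when restricted to the slab over that window. Repeat inside the slab along each remaining axis.

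For each of the $29^D$ labels $\mathbf j$, the circuit does the following.

1. It applies $T_{\mathbf j}$, one axis at a time, in depth $O(\ell)$.
2. On every tile, it applies $e^{i\theta Z^v}$ for each nonidentity $Z$-string $Z^v$ on the tile, using independent angles. Tiles have constant size, so this takes constant depth using CNOT gates and single-qubit rotations.
3. It undoes $T_{\mathbf j}$.

Let $f=\sum_a(\delta_{x^a}-\delta_{y^a})$. In the product of phases, each angle is multiplied by the integer

$$\sum_xf(x)\,(-1)^{v\cdot(T_{\mathbf j}x)|_{\rm tile}}.$$

The expectation is $1$ if all these integers vanish, and $0$ otherwise. They all vanish when $f=0$.

Suppose instead that $f(x_0)\ne0$. The support of $f$ has at most seven other points $x$. Choose $\mathbf j$ and a tile on which every $T_{\mathbf j}(x-x_0)$ is nonzero. The pushforward of $f$ to this tile is nonzero at the image of $x_0$, so it has a nonzero Fourier coefficient. This coefficient has $v\ne0$ because $\sum_xf(x)=0$. ∎

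The bond gates of Algorithm 1 can be applied in two parallel rounds. The whole circuit therefore has depth at most $C\ell$.

## Appendix B: Variance of the protocol

Fix $S$. Let $q_i\ge q$ be the dimension of cell $i$, let $Q_S=\prod_{i\in S}q_i$, and let $Q=2^n/Q_S$. A *run* is a maximal set of consecutive cells outside $S$. There are at most $|S|+1$ runs. With $\tilde\rho=V\rho V^\dagger$, the noiseless outcome probabilities are

$$p_\theta(z)=\frac1Q\sum_{x,y}u(x)\,\tilde\rho_{sx,sy}\,\overline{u(y)}.$$

Call $(x^1,\dots,x^t)$ and $(y^1,\dots,y^t)$ *matched* if they agree as multisets on every cell outside $S$ and on every bond. By Lemma 4, for $t\le4$,

$$\mathbb E_\varphi\prod_{a=1}^tu(x^a)\overline{u(y^a)}=\mathbf 1[\text{matched}].\tag{B1}$$

Let $\Delta_i=\sum_w|ww\rangle\langle ww|$, acting on two copies of cell $i$. Lemma 4 with $t=2$ gives

$$0\le\mathbb E\,(V_i^\dagger)^{\otimes2}\Delta_iV_i^{\otimes2}=\frac{1+\mathrm{SWAP}-\Delta_i}{q_i}\le\frac2{q_i}.\tag{B2}$$

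The same holds with the complex conjugate $\overline{V_i}$ in place of $V_i$.

### 1. The noiseless mean

**Lemma 5.** $\sum_S\mathbb E_\theta\sum_zp_\theta(z)\,Y_S(\theta,z)=\operatorname{Tr}(\rho O)$.

*Proof.* Suppose that $x\nsim y$ and that $(x,x')$ is matched with $(y,y')$. On each cell, $x_i\ne y_i$ forces $y_i'=x_i$ and $x_i'=y_i$. Conversely, this choice is matched. By Eq. (B1),

$$\mathbb E_\varphi\sum_zp_\theta(z)Y_S(\theta,z)=\sum_s\sum_{x\nsim y}\tilde O_{sx,sy}\,\tilde\rho_{sy,sx}.$$

Each matrix element of $\tilde O$ occurs for exactly one $S$. Summing over $S$ gives $\operatorname{Tr}(\tilde O\tilde\rho)=\operatorname{Tr}(\rho O)$. ∎

### 2. Two moment bounds

A fault inside the circuit changes the measured basis in a way that depends on the random angles. We will separate this effect from the estimator by the Cauchy–Schwarz inequality, which requires a fourth moment of $Y_S$.

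**Lemma 6.** *Let $\mathbb E_0$ be the average over $\theta$ and an independent uniform $z$. Then*

$$\mathbb E_0\,[2^np_\theta(z)]^2\le2\cdot4^{|S|}e^{2N/q},\qquad \mathbb E_0\,Y_S^4\le9\,(9/q)^{|S|}e^{18N/q}\|O\|_F^4 .$$

*Proof of the first bound.* Let $r$ be the diagonal of $\tilde\rho$. Positivity gives

$$|\tilde\rho_{sx,sy}\,\tilde\rho_{sx',sy'}|\le\tfrac12(r_{sx}r_{sx'}+r_{sy}r_{sy'}).$$

Fix $(x,x')$, and let $\kappa$ be the number of cells outside $S$ on which $x_i=x_i'$. On each other cell outside $S$, a matched pair $(y,y')$ either copies or swaps $(x_i,x_i')$. Consecutive cells of this kind must make the same choice. There are therefore at most $2^{|S|+1+\kappa}$ matched pairs. Equation (B1) now gives

$$\mathbb E_0[2^np_\theta]^2\le2^{|S|+1}Q_S\;\mathbb E_V\operatorname{Tr}\Big[\tilde\rho^{\otimes2}\Big(\bigotimes_{i\in S}\Delta_i\otimes\bigotimes_{i\notin S}(1+\Delta_i)\Big)\Big].$$

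The $V_i$ are independent, so Eq. (B2) bounds the expectation by $2^{|S|}Q_S^{-1}(1+2/q)^N$.

*Proof of the second bound.* Normalize $\|O\|_F=1$. Since $Y_S$ is real, Eq. (B1) gives

$$\mathbb E_0Y_S^4\le\frac1{Q_S}\,\mathbb E_V\sum_s\ \sum_{\substack{\text{matched}\\x^a\nsim y^a}}\ \prod_{a=1}^4|\tilde O_{sx^a,sy^a}|.\tag{B3}$$

For each term, assign to each bond a permutation $\pi$ of $\{1,2,3,4\}$ such that $y^a=x^{\pi(a)}$ on that bond. Do the same for each run consisting of a single cell. Since $x^a\nsim y^a$, these permutations have no fixed points, which leaves nine choices.

Call a cell a *wall* if it belongs to two bonds with different permutations. At most $9^{|S|+1+|W|}$ assignments have a given wall set $W$. We bound the contribution of one assignment that arises from some term.

At a cell that is not a wall, keep only the constraints $y_i^a=x_i^{\pi(a)}$. They leave four summation indices. Each occurs in exactly two different factors of Eq. (B3).

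At a wall with permutations $\pi\ne\pi'$, choose $a$ such that $b=\pi(a)$ differs from $b'=\pi'(a)$. Put $a'=\pi^{-1}(b')$. Then

$$y_i^a=x_i^b=x_i^{b'}=y_i^{a'}.$$

The labels $a,b,b',a'$ are distinct. Indeed, $a'=b$ would contradict $x_i^b\ne y_i^b$. The other inequalities follow from $b\ne b'$ and the absence of fixed points. Keep only the constraints from $\pi$ together with $x_i^b=x_i^{b'}$. One index $w_i$ then occurs exactly once in each of the four factors. Each of the two remaining indices occurs in exactly two different factors. Dropping the other constraints can only increase the sum.

Fix $s$ and $w=(w_i)_{i\in W}$. Every remaining index occurs in exactly two different factors. Such a contraction is at most the product of the $\ell_2$ norms of its factors, as one sees by contracting two factors at a time with the Cauchy–Schwarz inequality. Call these norms $F_a(s,w)$. Hölder's inequality gives

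$$\sum_{s,w}\prod_aF_a(s,w)\le\prod_a\Big[\sum_w\Big(\sum_sF_a(s,w)^2\Big)^2\Big]^{1/4}.\tag{B4}$$

Regard $\tilde O$ as a unit vector, with a row register and a column register for each cell. For each $i\in W$, the index $w_i$ occupies one of these two registers in factor $a$. The sum $\sum_sF_a(s,w)^2$ is at most the probability of obtaining $w$ when these registers are measured.

The measured registers have been rotated by independent unitaries $V_i$ or $\overline{V_i}$. Rotations of the other registers do not affect their marginal. By Eq. (B2), each square bracket in Eq. (B4) has expectation at most $(2/q)^{|W|}$. By Hölder's inequality again, so does the whole right side of Eq. (B4).

Summing over assignments and using $Q_S\ge q^{|S|}$, we obtain

$$\mathbb E_0Y_S^4\le q^{-|S|}\,9^{|S|+1}\sum_W(18/q)^{|W|}\le9\,(9/q)^{|S|}(1+18/q)^N.\qquad∎$$

### 3. Proof of Theorem 1

Write all the noise in the circuit as elementary channels $\exp[\lambda_k(P_k\,\cdot\,P_k-\mathrm{id})]$ at fixed locations, and let $\Gamma=\sum_k\lambda_k$. Depolarizing noise corresponds to rate $\lambda/4$ for each of $X$, $Y$ and $Z$. Hence $\Gamma\le C\lambda n\ell$.

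The inverse of an elementary channel is a signed mixture of the identity and conjugation by $P_k$, with total weight $e^{2\lambda_k}$. Let $\nu$ be the distribution of physical fault patterns. The product of the signed mixtures is a signed measure $\mu$ of total weight $\gamma=e^{2\Gamma}$. The convolution $\mu*\nu$ is the point mass at the empty pattern.

The circuit consists of fixed Clifford gates and $Z$ rotations. Moving a Pauli fault to the end of the circuit changes only the signs of some angles and flips some output bits. With fault pattern $E$, the outcome distribution is therefore $p_{\epsilon_E\theta}(z+f_E)$. The pair $(\epsilon_E,f_E)$ does not depend on $\theta$, and it is a group homomorphism in $E$, with Pauli phases ignored.

Let $E'$ be the physical pattern and $E$ the pattern drawn in postprocessing. The substitution $(\theta,z)\mapsto(\epsilon_E\theta,z+f_E)$ preserves the uniform measure. Thus

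$$\Pr(S)\,\mathbb E[X_O\mid S]=\sum_{E,E'}\mu(E)\nu(E')\,\mathbb E_\theta\sum_zp_{\epsilon_{EE'}\theta}(z+f_{EE'})\,Y_S(\theta,z).$$

Only the empty combined pattern survives the convolution. Lemma 5 gives $\mathbb EX_O=\operatorname{Tr}(\rho O)$.

For any fixed $(\epsilon,f)$, the pair $(\epsilon\theta,z+f)$ has the same distribution under $\mathbb E_0$ as $(\theta,z)$. The Cauchy–Schwarz inequality and Lemma 6 give

$$\mathbb E_0\big[2^np_{\epsilon\theta}(z+f)\,Y_S(\theta,z)^2\big]\le\sqrt{18}\,(6/\sqrt q)^{|S|}e^{10N/q}\|O\|_F^2 .$$

Averaging over $E$, $E'$ and $S$ yields

$$\mathbb EX_O^2\le\sqrt{18}\,e^{C\lambda n\ell}e^{10N/q}\Big(\frac1{1-\eta}+\frac6{\eta\sqrt q}\Big)^N\|O\|_F^2\le5\,e^{C\lambda n\ell+9N\eta}\|O\|_F^2 .$$

Here we used $\eta=q^{-1/4}\le1/2$ and $10/q\le\eta$. Our choice of $\ell$ gives $\eta\le\lambda$ and $\ell\le Cd_\lambda$. Since $N\le n$, the theorem follows. ∎

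## Appendix C: Lower bound for all noisy circuits

Let $d$ be the largest integer such that

$$m:=(4d)^D\le\tfrac1{10}\log_2(1/\lambda).$$

Then $d=\Theta(d_\lambda)$. By taking $\lambda_0$ small, we may assume that $d$ exceeds any given constant and that $\lambda d\le1$.

Reserve one corner qubit. In the rest of the grid, pack a regular array of $J\ge n/(2^Dm)$ disjoint cubes of side $4d$. This is possible for $L\ge8d$. The *core* of a cube is its central subcube of side $2d$. The backward light cone of a core qubit through the first $d$ layers stays inside the cube.

We will use the standard fact that one- and two-qubit unitaries have $\varepsilon$-nets in operator norm of size $(C/\varepsilon)^{16}$.

### 1. Deep circuits have mixed measurement operators

**Lemma 7.** *If all qubits of a set $A$ are live in layers $1,\dots,t$, and $\lambda t\le1$, then for every $z$,*

$$\operatorname{Tr}M_z^2\le(t+1)\,e^{-\lambda t|A|/5}.$$

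*Proof.* Let $\sigma'$ be a state $\sigma$ after depolarizing noise on $A$. Expanding in Pauli strings gives

$$\operatorname{Tr}\sigma'^2=2^{-n}\sum_Pe^{-2\lambda|P_A|}\operatorname{Tr}(\sigma P)^2,$$

where $|P_A|$ is the weight of $P$ on $A$. Strings with $|P_A|\ge|A|/10$ contribute at most $e^{-\lambda|A|/5}\operatorname{Tr}\sigma^2$.

The number of strings $R$ on $A$ of smaller weight is at most $2^{|A|(H_2(0.1)+0.1\log_23)}\le2^{2|A|/3}$, where $H_2$ is the binary entropy. For each such $R$, the operator $\sigma_R=\operatorname{Tr}_A[\sigma(R\otimes1)]$ has trace norm at most one. The strings with $P_A=R$ therefore contribute at most $2^{-|A|}\|\sigma_R\|_F^2\le2^{-|A|}$. Hence

$$\operatorname{Tr}\sigma'^2\le e^{-\lambda|A|/5}\operatorname{Tr}\sigma^2+2^{-|A|/3}.$$

The operator $M_z$ is obtained by running the adjoint circuit on $|z\rangle\langle z|$. This applies depolarizing noise to $A$ at least $t$ times, and no other step increases purity. Iterating the inequality and using $2^{-1/3}\le e^{-\lambda t/5}$ proves the claim. ∎

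### 2. A state that no shallow circuit makes uniform

For distributions $p$ and $p'$, write $\mathrm{BC}(p,p')=\sum_z\sqrt{p(z)p'(z)}$. This overlap is multiplicative over independent variables and cannot decrease when we pass to marginals. If the total variation distance is at least $\delta$, then $\mathrm{BC}\le\sqrt{1-\delta^2}\le e^{-\delta^2/2}$.

**Lemma 8.** *There is a pure state $\phi$ on one cube with the following property. Take any noiseless circuit of depth at most $d$ on the cube, and any set of $r=m/2^{D+1}$ output qubits. The distribution $p$ of their outcomes on input $\phi$ satisfies*

$$\mathrm{BC}(p,\mathrm{uniform})\le\exp(-2^{-4m-5}).$$

*Proof.* Choose $\phi$ Haar randomly, and first fix the circuit and the output set. Put $R=2^r$ and $k=2^{m-r}$. The vector $p$ has the Dirichlet distribution with $R$ parameters equal to $k$. Its density with respect to the first $R-1$ coordinates is at most

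$$\frac{(Rk-1)!}{((k-1)!)^R}\,R^{-R(k-1)}\le\frac{(Rk-1)!}{(Rk-R)!}\le2^{m(R-1)}.$$

The first inequality bounds a multinomial coefficient by $R^{R(k-1)}$. With $\delta=2^{-2m-1}$, the probability that all entries of $p$ lie within $\delta$ of $1/R$ is therefore at most $2^{-m(R-1)}$.

There are at most $(2D+1)^{md}$ gate layouts, each with at most $md$ gates, and at most $2^m$ output sets. Approximate each gate to accuracy $\delta/(4md)$. This gives a net of $2^{O(m^2d)}$ choices and changes each probability by at most $\delta/2$.

For large $d$, the number $R=2^{m/2^{D+1}}$ exceeds any fixed multiple of $md$. A union bound then gives a state $\phi$ such that, for every circuit and output set, some entry of $p$ differs from $1/R$ by at least $\delta/2$. The total variation distance from uniform is at least $\delta/2$, which proves the lemma. ∎

### 3. Combining the two obstructions

Let $|b\rangle$ be the product of $\phi$ on every cube and $|0\rangle$ on all other qubits. For a noisy circuit $\mathcal C$, define

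$$\beta(\mathcal C)=2^{-n/2}\sum_z\big\|M_z|b\rangle\big\|.$$

**Lemma 9.** *Every noisy circuit has $\beta\le C\lambda^{-1/4}e^{-c\lambda nd}$. If it measures all qubits after exactly $t$ layers, then $\beta\le C\lambda^{-1/4}e^{-\lambda n\min\{t,\lfloor1/\lambda\rfloor\}/20}$. If in addition $t\le d$, then $\beta\le e^{-n\sqrt\lambda}$.*

*Proof.* Call a cube *early* if at least half of its core qubits have $t_j\le d$. Half of a core is exactly $r=m/2^{D+1}$ qubits.

Suppose that at least half of the cubes are early. The quantity $\beta$ is convex in $\{M_z\}$, so it suffices to bound it for noiseless circuits with the same measurement times. For these, $\beta=\mathrm{BC}(p_b,\mathrm{uniform})$, where $p_b$ is the outcome distribution on input $b$.

Keep only $r$ core qubits with $t_j\le d$ from each early cube. Their light cones stay in their own cubes, and $b$ is a product over cubes. Outcomes from different cubes are therefore independent. By Lemma 8,

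$$\beta\le\exp(-J\,2^{-4m-6})\le\exp\Big(-\frac{n\,\lambda^{2/5}}{2^{D+6}m}\Big)\le e^{-n\sqrt\lambda}.$$

The last step holds for small $\lambda_0$ because $m\le\log_2(1/\lambda)$. Since $\sqrt\lambda\ge\lambda d$ for small $\lambda_0$, this proves the first claim in this case. It also proves the third claim.

Suppose instead that fewer than half of the cubes are early. Then at least $Jr/2\ge n/4^{D+1}$ qubits are live throughout the first $d$ layers. We have

$$\|M_z|b\rangle\|^2\le\|M_z\|_\infty\langle b|M_z|b\rangle,\qquad\sum_z\langle b|M_z|b\rangle^{1/2}\le2^{n/2}.$$

Hence

$$\beta\le\max_z\|M_z\|_\infty^{1/2}\le\max_z(\operatorname{Tr}M_z^2)^{1/4}.\tag{C1}$$

Lemma 7 now gives the first claim.

Equation (C1) holds for every circuit. Applying Lemma 7 to all qubits and the first $\min\{t,\lfloor1/\lambda\rfloor\}$ layers gives the second claim. ∎

### 4. Proof of Theorem 2

Let $|a\rangle$ be $|1\rangle$ on the reserved qubit and Haar random on the other $n-1$ qubits. Then $a$ is orthogonal to $b$, and the states $|\psi_\pm\rangle=(|b\rangle\pm|a\rangle)/\sqrt2$ are orthonormal. Their density matrices differ by $\Xi=|a\rangle\langle b|+|b\rangle\langle a|$. Therefore

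$$\mathrm{TV}(\mathcal C)\le\sum_z|\langle a|M_z|b\rangle|.\tag{C2}$$

We must find one $a$ that works for all circuits.

*Reduction to bounded depth.* Let $\Xi_t$ be the image of $\Xi$ after $t$ layers. Let $\Pi_t$ project onto the Pauli strings that act nontrivially on the qubits live in layer $t$. The gates of that layer preserve the range of $\Pi_t$ and its orthogonal complement. The noise shrinks the range by a factor of at least $e^{-\lambda}$. Live sets only shrink, so

$$\|\Pi_t\Xi_t\|_F\le e^{-\lambda}\|\Pi_t\Xi_{t-1}\|_F,\qquad\text{and hence}\qquad\|\Pi_t\Xi_t\|_F\le\sqrt2\,e^{-\lambda t}.$$

Put $T=\lceil2n/\lambda\rceil$. All layers after the $T$th leave $(1-\Pi_T)\Xi_T$ unchanged. Stopping the circuit after layer $T$ therefore changes $\mathrm{TV}$ by at most

$$\|\Pi_T\Xi_T\|_1\le2^{n/2}\sqrt2\,e^{-\lambda T}\le2^{-n}.$$

*A finite net.* Circuits of depth at most $T$ have at most $T^n$ choices of measurement times, $(2D+1)^{nT}$ layouts and $nT$ gates. Approximating each gate to accuracy $2^{-n}/(2nT)$ changes $\mathrm{TV}$ by at most $2^{-n}$, for every $a$. The resulting net has at most $e^k$ circuits, for an integer $1\le k\le C(n/\lambda)^3$.

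*A union bound.* For any fixed vector $v$, the Haar moment formula gives

$$\mathbb E_a|\langle a|v\rangle|^{2k}\le k!\,2^{-(n-1)k}\|v\|^{2k}.$$

Applying Minkowski's inequality to Eq. (C2), we find

$$\big(\mathbb E_a\,\mathrm{TV}(\mathcal C)^{2k}\big)^{1/2k}\le\sqrt{2k}\,\beta(\mathcal C).$$

By Markov's inequality, a fixed circuit has $\mathrm{TV}(\mathcal C)>e\sqrt{2k}\,\beta(\mathcal C)$ with probability at most $e^{-2k}$. Hence there is a state $a$ for which this happens for no circuit in the net.

For this $a$, every noisy circuit satisfies

$$\mathrm{TV}(\mathcal C)\le e\sqrt{2k}\,\beta(\mathcal C')+2^{1-n}.$$

Here $\mathcal C'$ is a circuit in the net with measurement times $\min\{t_j,T\}$. Since $T\ge1/\lambda$, Lemma 9 gives Eqs. (1) and (2). The term $2^{1-n}$ is absorbed into each of these bounds. ∎

## Appendix D: Pauli observables

### 1. Upper bounds

The upper bound on $K_{\rm Pauli}$ follows from Theorem 1, since $\|P\|_F^2=2^n$.

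For a string supported on $k$ consecutive qubits of a line, let $A$ be the union of the cells that meet this interval. Then $|A|\le k+4\ell$. With probability at least $\eta^2$, the cells adjacent to $A$ belong to $S$. In these shots no gate connects $A$ to the other qubits, and the circuit on $A$ is Algorithm 1 for $A$ alone.

Use the estimator for $A$ on these shots, divided by their probability, and output zero on all other shots. This estimator is unbiased, with second moment at most

$$5\,\eta^{-2}\,2^{k+4\ell}\,e^{C\lambda(k+4\ell)\ell}.$$

Since $\eta=2^{-\ell/4}$ and $\ell=O(\log(1/\lambda))$, this gives the stated bound.

### 2. Lower bound

We follow the usual method of averaging over a distribution of Pauli strings [24], with a distribution adapted to the light cones. Keep $d$, $m$ and the cubes of Appendix C.

Taking every second cube along each axis gives at least $n/(4^Dm)$ cubes at mutual distance greater than $2d$. Select

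$$J'=\lceil\lambda nd\,4^m/20\rceil$$

of them. There are enough for small $\lambda_0$, because $4^m\le\lambda^{-1/5}$.

Draw $P$ uniformly, conditioned on being different from the identity on each selected cube. The conditioning event has probability $(1-4^{-m})^{J'}\ge\frac12e^{-\lambda nd/10}$. We claim that every circuit with simultaneous readout satisfies, for every $z$,

$$\mathbb E_P\operatorname{Tr}(M_zP)^2\le\omega:=2(d+1)\,2^{-n}e^{-\lambda nd/20}.\tag{D1}$$

Suppose first that the depth exceeds $d$. Removing the conditioning and applying Lemma 7 to all qubits gives

$$\mathbb E_P\operatorname{Tr}(M_zP)^2\le2e^{\lambda nd/10}\,2^{-n}\operatorname{Tr}M_z^2\le\omega .$$

Suppose next that the depth is at most $d$. By convexity, we may replace $M_z$ by a pure state $\xi=U^\dagger|z\rangle\langle z|U$, where $U$ is noiseless and has depth at most $d$. The reduced state of $\xi$ on the selected cubes is a product of states $\xi_B$.

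For a set $I$ of selected cubes, complementary subsystems of $\xi$ have equal purity. Thus

$$\sum_{P\text{ trivial on }I}\operatorname{Tr}(\xi P)^2=2^{\,n-m|I|}\prod_{B\in I}\operatorname{Tr}\xi_B^2 .$$

Inclusion–exclusion gives

$$\mathbb E_P\operatorname{Tr}(\xi P)^2=2^{-n}\prod_B\frac{1-2^{-m}\operatorname{Tr}\xi_B^2}{1-4^{-m}}.$$

For a core qubit $j$ of $B$, the operator $U^\dagger Z_jU$ is supported in $B$, and $\xi$ lies in one of its two eigenspaces. So $\xi_B$ has rank at most $2^{m-1}$, and $\operatorname{Tr}\xi_B^2\ge2^{1-m}$. Each factor in the product is then at most $1-4^{-m}$. This proves Eq. (D1).

Finally, compare the maximally mixed state with the states $2^{-n}(1\pm P/2)$. Under the maximally mixed state, every outcome is uniform and the transcript is independent of $P$. Put $\alpha_z=\operatorname{Tr}(M_zP)\in[-1,1]$. Averaged over the sign, one shot contributes

$$-\tfrac12\,\mathbb E_z\log(1-\alpha_z^2/4)\le\tfrac16\,\mathbb E_z\,\alpha_z^2$$

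to the relative entropy of the maximally mixed transcript with respect to the alternative. By the chain rule and Eq. (D1), the relative entropy after $K$ adaptive shots, averaged over $P$ and the sign, is at most $K\omega/6$.

A protocol with accuracy $1/5$ and success probability $2/3$ distinguishes the expectation value $0$ from $\pm1/2$. For every $P$ and either sign, the two transcripts must then have total variation distance at least $1/3$. By Pinsker's inequality, their relative entropy is at least $2/9$. Therefore $K\ge1/\omega$, which completes the proof of Theorem 3. ∎
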